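# Exact inf-convolutions of quasiconvex risk measures and the number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract** The inf-convolution of quasiconvex risk measures may fail to be quasiconvex. We determine how many agents are needed to produce a given failure. Let $\rho$ be a risk measure on a finite probability space, of class $C^2$ near a given position. Suppose that its gradient there is strictly positive and that its Hessian is nondegenerate along the level surface, with $k$ negative eigenvalues. The least number of quasiconvex risk measures whose inf-convolution is exact and equal to $\rho$ near that position is $k+1$, with one exception. If the full Hessian is singular throughout a neighbourhood, as under cash-additivity or positive homogeneity, the number drops to $\lceil k/2\rceil+1$. The drop is achieved by side payments that follow a space-filling curve. The lower bounds require no regularity of the agents.

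**Keywords** Risk measures · Quasiconvex · Inf-convolution · Risk sharing · Aggregation · Space-filling curve

**JEL classification** C61 · D11 · D81 · G22

## 1 Introduction

When $n$ agents share a risk, the least total premium they can achieve is the inf-convolution of their risk measures. For convex agents the inf-convolution is convex, so the group values diversification just as its members do. See Barrieu and El Karoui [2] and Jouini et al. [16].

Without cash-additivity, a preference for diversification is expressed by quasiconvexity (Cerreia-Vioglio et al. [4], Drapeau and Kupper [10]). Inf-convolution does not preserve this property (Luc and Volle [17]). For this reason Mastrogiacomo and Rosazza Gianin [18] base their theory of risk sharing on the quasiconvex inf-convolution, which minimizes the largest premium instead of the total.

We return to the operation they set aside and ask: *how far from quasiconvex can the total premium of $n$ quasiconvex agents be?* We measure the failure by the number $k$ of independent directions, tangent to a level surface, in which the total premium has negative second derivative. In these directions a group of diversifiers strictly prefers concentration.

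The answer depends on exactness, that is, on the existence of optimal allocations. Without exactness, two agents generate every cash-additive risk measure on a finite probability space (Proposition 3). With exactness, a smooth total premium satisfies $k\le 2(n-1)$ at every noncritical point (Proposition 5).

Our main result, Theorem 6, gives the exact number of agents. It is local, and it concerns $C^2$ risk measures on a finite space with strictly positive gradient and nondegenerate level surfaces. If the Hessian is singular throughout a neighbourhood, then $\lceil k/2\rceil+1$ agents are necessary and sufficient. Otherwise $k+1$ agents are necessary and sufficient. For the risk-seeking entropic premium on $d$ states we obtain a global answer: it is an exact inf-convolution of $n$ quasiconvex risk measures if and only if $d\le 2n-1$ (Theorem 11).

Three lines of earlier work are close to ours. Debreu and Koopmans [9], Ararat et al. [1] and Flores-Bazán et al. [12] study when separable sums, sums and minima of quasiconvex functions *remain* quasiconvex. Jia et al. [15] and Han et al. [14] represent cash-additive and cash-subadditive risk measures as lower envelopes of convex and quasiconvex ones, with no restriction on the family. An inf-convolution is a much more constrained envelope, and this is what makes a count of agents possible.

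The third line is the aggregation of demand, which includes Debreu [8]. Browning and Chiappori [3] and Chiappori and Ekeland [6] show that the Slutsky matrix of an efficient group of $n$ smooth consumers differs from that of one consumer by a matrix of rank at most $n-1$. The count $k+1$ is what this smooth theory suggests. We show that it fails in the singular case as soon as $k\ge2$, and that otherwise it holds even for discontinuous agents. A count of about half the number of goods also appears in Chiappori et al. [7], for the different problem of decomposing, at a single point, a demand function with negative semidefinite Jacobian. To our knowledge, the problem considered here has not been studied before.

Section 2 fixes the setting. Section 3 contains the results that hold on any probability space. The main theorem is stated in Section 4, its upper and lower bounds are proved in Sections 4.1 and 4.2, and Section 4.3 treats the entropic premium. The classical results that we use are stated in the Appendix.

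## 2 Preliminaries and assumptions

Elements of $L^\infty=L^\infty(\Omega,\mathcal F,P)$ represent losses. A *risk measure* is a map $\pi:L^\infty\to\mathbb R$ such that $\pi(X)\le\pi(Y)$ whenever $X\le Y$. It is called

- *quasiconvex* if every set $\{\pi\le s\}$ is convex;
- *cash-subadditive* if $\pi(X+c)\le\pi(X)+c$ for all $X$ and $c\ge0$;
- *cash-additive* if $\pi(X+c)=\pi(X)+c$ for all $X$ and $c\in\mathbb R$.

An *allocation* of $X$ is a tuple $(\xi_1,\dots,\xi_n)$ with sum $X$. The inf-convolution of $\pi_1,\dots,\pi_n$ is
$$
(\Box_i\pi_i)(X)\triangleq\inf\Big\{\sum_{i=1}^n\pi_i(\xi_i):\ \sum_{i=1}^n\xi_i=X\Big\}.
$$
It is *exact* at $X$ if the infimum is attained, and a minimizer is called an *optimal allocation*. Replacing the sum of the premiums by their maximum gives the quasiconvex inf-convolution of [18].

The agents that we construct belong to the following class. Describing a quasiconvex risk measure by a family of cash-additive ones is standard; see [10].

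**Definition 1** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-path* is a family $(\sigma_s)_{s\in\mathbb R}$ of convex, cash-additive risk measures such that
$$
|\sigma_s(X)-\sigma_{s'}(X)|\le\varepsilon|s-s'|\quad\text{for all }X,s,s'.
$$
The functional *generated* by the path assigns to $X$ the unique solution $s=\pi(X)$ of $\sigma_s(X)=s$. We write $\mathcal C_\varepsilon$ for the class of these functionals.

In Section 4 we work under the following hypothesis.

**Assumption (A)** The space $\Omega$ consists of $d\ge2$ states of positive probability, so that $L^\infty=\mathbb R^d$. The risk measure $\rho$ is $C^2$ near $X_0$, all components of $\nabla\rho(X_0)$ are strictly positive, and the quadratic form $D^2\rho(X_0)$ is nondegenerate on $T\triangleq\nabla\rho(X_0)^\perp$. The number of negative eigenvalues of its restriction to $T$ is denoted by $k$.

We write $|E|$ for the Lebesgue measure of a set $E$. The letter $C$ denotes positive constants that may change from line to line. When two points are being compared, $\Delta$ denotes the value of a quantity at the primed point minus its value at the unprimed one.

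## 3 Properties of inf-convolutions of quasiconvex risk measures

We begin by computing inf-convolutions in $\mathcal C_\varepsilon$.

**Lemma 2** *Let $\pi_1,\dots,\pi_n$ be generated by the $\varepsilon$-paths $\sigma^1,\dots,\sigma^n$.*

*(i) Each $\pi_i$ is a quasiconvex risk measure, and*
$$
\frac{c}{1+\varepsilon}\le\pi_i(X+c)-\pi_i(X)\le\frac{c}{1-\varepsilon}\quad\text{for }c\ge0.
$$

*(ii) Suppose that $X\in L^\infty$ and $t\in\mathbb R$ satisfy*
$$
\inf\Big\{\sum_i\sigma^i_{s_i}(\xi_i):\ \sum_i\xi_i=X,\ \sum_i s_i=t\Big\}=t.\tag{1}
$$
*Then $(\Box_i\pi_i)(X)=t$, and the inf-convolution is exact at $X$ if the infimum in (1) is attained.*

*(iii) Suppose that $n\geq 2$ and $\sigma^n_s=\operatorname{ess\,sup}$ for all $s$. Suppose also that the functionals $\mu_i\triangleq\inf_s\sigma^i_s$, $i<n$, and $\Box_{i<n}\mu_i$ are finite. Then $\Box_i\pi_i=\Box_{i<n}\mu_i$. The left side is exact if the right side is exact and the infima over $s$ are attained.*

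*Proof* (i) The function $s\mapsto s-\sigma^i_s(X)$ has difference quotients in $[1-\varepsilon,1+\varepsilon]$, and it takes the value $c$ at $s=\pi_i(X+c)$. This gives the two inequalities. It also gives $\{\pi_i\le s\}=\{\sigma^i_s\le s\}$, hence monotonicity and quasiconvexity.

(ii) If an allocation had $\sum_i\pi_i(\xi_i)<t$, we could choose $s_i>\pi_i(\xi_i)$ with sum $t$. Then $\sigma^i_{s_i}(\xi_i)<s_i$ for all $i$, against (1).

Conversely, let $(\xi,s)$ be feasible in (1), with value $t+\eta$, $\eta\ge0$. After cash transfers we may assume that $\sigma^i_{s_i}(\xi_i)=s_i+\eta/n$ for all $i$. By (i), $\sum_i\pi_i(\xi_i)\le t+\eta/(1-\varepsilon)$.

(iii) The variable $s_n$ absorbs the constraint $\sum_i s_i=t$. We may also take $\xi_n=0$, because $\sigma^1_s(\xi_1+\xi_n)\le\sigma^1_s(\xi_1)+\operatorname{ess\,sup}\xi_n$. So the infimum in (1) equals $(\Box_{i<n}\mu_i)(X)$ for every $t$, and (ii) applies. ∎

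If exactness is not required, two agents can generate any cash-additive risk measure that a larger group can.

**Proposition 3** *Let $\rho$ be a cash-additive risk measure and $\varepsilon\in(0,1)$. The following are equivalent:*

*(i) $\rho$ is the inf-convolution of finitely many quasiconvex risk measures;*

*(ii) $\rho$ is the infimum of countably many convex, cash-additive risk measures;*

*(iii) $\rho=\pi\,\Box\operatorname{ess\,sup}$ for some $\pi\in\mathcal C_\varepsilon$.*

*If $\Omega$ is finite, these conditions always hold.*

*Proof* (i) ⇒ (ii). Let $\rho=\Box_i\pi_i$. For each $s\in\mathbb Q^n$ such that the convex set $\mathcal A_s\triangleq\sum_i\{\pi_i\le s_i\}$ is nonempty, put
$$
\rho_s(X)\triangleq\sum_i s_i+\inf\{c:X-c\in\mathcal A_s\}.
$$
Since $\rho\le\sum_i s_i$ on $\mathcal A_s$, this is a convex, cash-additive risk measure that dominates $\rho$. If $\xi$ is an allocation of $X$ and $s_i>\pi_i(\xi_i)$, then $\rho_s(X)\le\sum_i s_i$. Hence $\rho=\inf_s\rho_s$.

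(ii) ⇒ (iii). Let $\rho=\inf_j\rho_j$, and for $l\in\mathbb N$ put
$$
\rho_{j,l}(X)\triangleq\inf_{\|Z\|_\infty\le l}\{\rho_j(Z)+\operatorname{ess\,sup}(X-Z)\}.
$$
This convex, cash-additive risk measure dominates $\rho_j$, agrees with it when $\|X\|_\infty\le l$, and differs from $\operatorname{ess\,sup}$ by at most $|\rho_j(0)|+2l$. Arrange the $\rho_{j,l}$ in a sequence and interpolate linearly between consecutive terms over sufficiently long intervals. Extended constantly to the left, this is an $\varepsilon$-path with infimum $\rho$. Now apply Lemma 2(iii).

Clearly (iii) implies (i). If $\Omega$ is finite and $(Z_j)$ is dense, then $\rho(X)=\inf_j\{\rho(Z_j)+\max(X-Z_j)\}$, which is (ii). ∎

*Remark 4* In (iii), $(1-\varepsilon)\pi$ is cash-subadditive. Some discount is needed: if cash-subadditive quasiconvex agents have a cash-additive inf-convolution $\rho$ on all of $L^\infty$, then $\rho$ is convex.

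Indeed, let $\xi,\xi'$ be allocations of $X,X'$, and put $s_i=\pi_i(\xi_i)\vee\pi_i(\xi_i')$. Both $\xi_i+s_i-\pi_i(\xi_i)$ and $\xi_i'+s_i-\pi_i(\xi_i')$ lie in $\{\pi_i\le s_i\}$. Mixing them and summing over $i$ gives
$$
\rho(\alpha X+(1-\alpha)X')\le\alpha\sum_i\pi_i(\xi_i)+(1-\alpha)\sum_i\pi_i(\xi_i').
$$

Under exactness, the size of the group limits the failure of quasiconvexity.

**Proposition 5** *Let $\pi_1,\dots,\pi_n$ be quasiconvex risk measures. Suppose that $\rho=\Box_i\pi_i$ is exact and $C^2$ in a norm neighbourhood of $X_0$, and that $D\rho(X_0)\ne0$. If $D^2\rho(X_0)$ is negative definite on a $k$-dimensional subspace $V\subseteq\ker D\rho(X_0)$, then*
$$k\le2(n-1).$$
*If, moreover, optimal allocations can be chosen so that the premiums $\pi_i(\xi_i)$ depend continuously on $X$ near $X_0$, then $k\le n-1$.*

*Proof* Fix $Z$ with $D\rho(X_0)Z\ne0$. By the implicit function theorem, there are positions $X(Y)=X_0+Y+\theta(Y)Z$, for $Y$ in a small ball of $V$, with $\rho(X(Y))=\rho(X_0)$. Here $\theta$ is $C^1$, $\theta(0)=0$ and $D\theta(0)=0$. Choose an optimal allocation of each $X(Y)$ and let $s_i(Y)$ be the resulting premiums.

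If the ball is small enough, the chords $X(Y')-X(Y)$ are almost parallel to $V$. Hence, for some $c>0$,
$$
\rho(X_0)+c\|\Delta Y\|^2\le\rho\Big(\frac{X(Y)+X(Y')}2\Big)\le\sum_i s_i(Y)\vee s_i(Y')=\rho(X_0)+\frac12\sum_i|\Delta s_i|.\tag{2}
$$
The second inequality follows from quasiconvexity, by averaging the two allocations.

The vectors $s(Y)$ lie in an affine space of dimension $n-1$. By (2), for fixed $R$ and small $\eta$, the set $\{Y:|s(Y)|\le R\}$ is covered by $O(\eta^{-(n-1)})$ sets of diameter $O(\sqrt\eta)$. If $k>2(n-1)$, it is therefore null in $V$. This is impossible, since these sets exhaust a ball as $R\to\infty$.

Finally, (2) shows that $Y\mapsto s(Y)$ is injective. If it is continuous, invariance of domain gives $k\le n-1$. ∎

## 4 The least number of quasiconvex agents

Let $N(\rho,X_0)$ be the least $n$ for which there are quasiconvex risk measures $\pi_1,\dots,\pi_n$ whose inf-convolution is exact and equal to $\rho$ on a neighbourhood of $X_0$. The $\pi_i$ are defined on the whole space, and allocations are unrestricted.

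**Theorem 6** *Under Assumption (A),*
$$
N(\rho,X_0)=\begin{cases}\lceil k/2\rceil+1&\text{if }\det D^2\rho=0\text{ throughout a neighbourhood of }X_0,\\ k+1&\text{otherwise.}\end{cases}
$$
*For every $\varepsilon\in(0,1)$, this number is achieved by agents in $\delta\,\mathcal C_\varepsilon$, where $\delta\triangleq\nabla\rho(X_0)\cdot\mathbf 1$. In particular, the agents can be taken Lipschitz continuous, and also cash-subadditive if $\delta<1$.*

We call the first alternative the *singular case*.

*Remark 7* (a) The singular case includes cash-additive $\rho$, for which $D^2\rho(X)\mathbf 1=0$, and positively homogeneous $\rho$, for which $D^2\rho(X)X=0$. By (5) below, it is the case in which the dual description of $\rho$ is affine in the risk level. This is a nonconvex version of Gorman's polar form [13].

(b) Suppose that a representation uses $n\le k$ agents, which is possible in the singular case whenever $k\ge2$. By Proposition 5, the individual premiums cannot be chosen continuously on any nonempty open set near $X_0$, although their sum is $C^2$.

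Both halves of the proof use the same coordinates. The class $\mathcal C_\varepsilon$ is stable under $\pi\mapsto\pi(\cdot-Z)+c$. After translating and dividing by $\delta$, we may thus assume $X_0=0$, $\rho(0)=0$ and $\delta=1$.

Put $m=d-1$ and choose a basis $Z_1,\dots,Z_m$ of $T$ in which $D^2\rho(0)|_T$ is $\operatorname{diag}(-I_k,I_{m-k})$. We write $X=(x,\tau)$ for $X=\sum_jx_jZ_j+\tau\mathbf 1$, so that $\tau=\nabla\rho(0)\cdot X$.

The implicit function theorem gives a $C^2$ function $f$ of $y=(x,t)$ with $\rho(x,t-f(x,t))=t$, $f(0)=0$ and $\nabla f(0)=0$. For $(x,\tau,t)$ near $0$,
$$
\rho(x,\tau)\le t\iff t-\tau\ge f(x,t).\tag{3}
$$
The map $\Xi(y)\triangleq(x,t-f(y))$ has $D\Xi(0)=I$. Differentiating $\rho(\Xi(y))=t$ twice yields
$$
D\Xi^{\top}\,D^2\rho\,D\Xi=\rho_\tau\,D^2f.\tag{4}
$$
Hence $f_{xx}(0)=\operatorname{diag}(-I_k,I_{m-k})$, and $D^2f(y)$ is singular exactly when $D^2\rho(\Xi(y))$ is.

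### 4.1 Construction of the agents

We split the penalty function of $\rho$ among the agents, so that their premiums select the $k$ dual coordinates in which it is concave. In general one premium selects one coordinate. In the singular case it can select two.

*Proof of Theorem 6, upper bounds.* Let $n$ be the asserted number of agents, so $n\le d$, and put $\eta=\varepsilon/3$.

*Step 1: the dual function.* The map $(x,t)\mapsto(f_x(x,t),t)$ is a local diffeomorphism at $0$. Define
$$
h(q,t)\triangleq q\cdot x-f(x,t),\quad\text{where }q=f_x(x,t).
$$
Then $h_q=x$ and $h_t=-f_t$, so $h$ is $C^2$ and $\nabla h(0)=0$. Moreover,
$$
h_{qq}=f_{xx}^{-1},\qquad h_{tt}=-\frac{\det D^2f}{\det f_{xx}}.\tag{5}
$$

Write $q=(u,v)\in\mathbb R^k\times\mathbb R^{m-k}$. Since $h_{vv}(0)=I$, we can fix $M\ge1$ such that $h(q,u_1+\dots+u_k)+M|u|^2$ has a positive definite Hessian at $q=0$. Next fix $a\in(0,\eta/(2M)]$ so small that the following hold for $q\in Q\triangleq[-a,a]^m$:

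- the functional $X\mapsto\tau+q\cdot x$ is the expectation under a probability;
- for $|t|\le da$, we have $|h_t|\le\eta$, the function $h$ is concave in $u$, and $h+M|u|^2-\frac14|q|^2$ is convex in $q$;
- for $|t|\le a$, the function $h(q,t+u_1+\dots+u_k)+M|u|^2$ is convex in $q$;
- in the singular case, $h_{tt}=0$ for $|t|\le da$.

Finally, take $r\in(0,a]$ so small that $(u^*,v^*)(x,t)\triangleq f_x(x,t)$ lies in $Q$ for $|x|\le r$ and $|t|\le nr$. On this set $|f_t|\le\eta$. The function $q\mapsto q\cdot x-h(q,t)$ has the critical point $(u^*,v^*)$, with value $f(x,t)$. The convexity properties above therefore give, on $Q$,
$$
q\cdot x-h(q,t)\ge f(x,t)\quad\text{if }v=v^*,\tag{6}
$$
$$
q\cdot x-h(q,t)-M|u-u^*|^2\le f(x,t).\tag{7}
$$

*Step 2: a sufficient condition.* Suppose that we have continuous functions $h_1,\dots,h_n$ on $Q\times[-r,r]$, convex in $q$ and $\varepsilon$-Lipschitz in $s$, and a map $\Gamma:[-r,r]^{n-1}\to[-a,a]^k$, with two properties. First, $\Gamma([-r/n,r/n]^{n-1})$ is a neighbourhood of $0$. Second,
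$$
\sum_i h_i(q,s_i)\ge h\Big(q,\sum_i s_i\Big)+M|u-\Gamma(s_1,\dots,s_{n-1})|^2,\tag{8}
$$
with equality when $u=\Gamma(s_1,\dots,s_{n-1})$.

Let $\bar s$ be the projection of $s\in\mathbb R$ onto $[-r,r]$, and define the $\varepsilon$-paths
$$
\sigma^i_s(X)\triangleq\max_{q\in Q}\{\tau+q\cdot x-h_i(q,\bar s)\}+\eta|s-\bar s|.
$$
By Proposition 12, their inf-convolution at fixed $s_1,\dots,s_n$ is exact and equals
$$
(\Box_i\sigma^i_{s_i})(X)=\tau+\max_{q\in Q}\Big\{q\cdot x-\sum_i h_i(q,\bar s_i)\Big\}+\eta\sum_i|s_i-\bar s_i|.\tag{9}
$$

Take $X=(x,\tau)$ close to $0$ and put $t=\rho(X)$, so that $\tau+f(x,t)=t$. Let $\sum_i s_i=t$ and $\bar t=\sum_i\bar s_i$. In (9), choose
$$q=\big(\Gamma(\bar s_1,\dots,\bar s_{n-1}),\,v^*(x,\bar t)\big).$$
By (6) and the equality case of (8), the value of (9) is at least
$$
\tau+f(x,\bar t)+\eta|t-\bar t|\ge\tau+f(x,t)=t.
$$

For $X$ close enough to $0$, we have $|t|\le r/n$, and there are $s_1,\dots,s_{n-1}\in[-r/n,r/n]$ with $\Gamma(s_1,\dots,s_{n-1})=u^*(x,t)$. Then $s_n\triangleq t-\sum_{i<n}s_i$ lies in $[-r,r]$. For this choice, (7) and (8) show that (9) is at most $t$. By Lemma 2(ii), the generated risk measures have an exact inf-convolution equal to $\rho$ near $0$.

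*Step 3: $n=k+1$ agents.* Let $\Gamma$ be the identity and put
$$
h_j(q,s)\triangleq\eta|s-u_j|+M(s^2-2su_j),\quad j\le k,
$$
$$
h_n(q,s)\triangleq h(q,s+u_1+\dots+u_k)+M|u|^2.
$$
These functions are convex in $q$. Their Lipschitz constants in $s$ are at most $\eta+4Ma\le\varepsilon$. Their sum is
$$
h\Big(q,s_n+\sum_{j\le k}u_j\Big)+\eta\sum_{j\le k}|s_j-u_j|+M\sum_{j\le k}(u_j-s_j)^2.
$$
Since $|h_t|\le\eta$, this gives (8) and its equality case.

*Step 4: $n=\lceil k/2\rceil+1$ agents in the singular case.* Now $h(q,t)=h(q,0)+t\,b(q)$, where $b$ is $C^2$ and $|b|\le\eta$. Put $\kappa=1/(4n)$. Decrease $r$ so that $s\,b(q)+\kappa|q|^2$ is convex on $Q$ for $|s|\le r$.

Split $u$ into blocks $u^1,\dots,u^{n-1}$, each of dimension one or two. Proposition 13 gives a $\frac12$-Hölder map of $[-r/n,r/n]$ onto a square centred at $0$. Extend it by constants to $\mathbb R$, and call it $\gamma_j$ for a block of dimension two. For a block of dimension one, let $\gamma_j$ be its first coordinate. If the square is small enough, the coordinates of $\gamma_j$ lie in $[-a,a]$ and
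$$
M|\gamma_j(s)-\gamma_j(s')|^2\le\eta|s-s'|.\tag{10}
$$
In the manner of McShane's extension formula [19], define
$$
\Phi_j(z,s)\triangleq\sup_{s'\in\mathbb R}\big\{M|z-\gamma_j(s')|^2-\eta|s-s'|\big\}.
$$
This function is $\eta$-Lipschitz in $s$, and $\Phi_j(z,s)-M|z|^2$ is a supremum of affine functions of $z$. Taking $s'=s$ and using (10), we obtain
$$
\Phi_j(z,s)\ge M|z-\gamma_j(s)|^2,\qquad\Phi_j(\gamma_j(s),s)=0.\tag{11}
$$

Let $\Gamma(s_1,\dots,s_{n-1})\triangleq(\gamma_1(s_1),\dots,\gamma_{n-1}(s_{n-1}))$, and put
$$
h_j(q,s)\triangleq s\,b(q)+\kappa|q|^2+\Phi_j(u^j,s)-M|u^j|^2,\quad j<n,
$$
$$
h_n(q,s)\triangleq h(q,s)+M|u|^2-(n-1)\kappa|q|^2.
$$
These functions are convex in $q$ and $2\eta$-Lipschitz in $s$. Their sum is $h(q,\sum_i s_i)+\sum_j\Phi_j(u^j,s_j)$. Hence (11) gives (8) and its equality case. ∎

### 4.2 Optimality of the number of agents

In the singular case the lower bound is Proposition 5. It remains to show that, otherwise, no irregularity of the agents can save even one of them.

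Suppose that we are not in the singular case, and that $\rho=\Box_{i=1}^n\pi_i$ is exact near $X_0$, with quasiconvex $\pi_i$. Assumption (A) holds with the same $k$ at all nearby points. Moving $X_0$ slightly before choosing coordinates, we may assume that $D^2\rho(X_0)$ is invertible. By (4), $\nabla f$ is then a local diffeomorphism at $0$. We use
$$p=(q,\lambda)\triangleq\nabla f(y)\in\mathbb R^m\times\mathbb R$$
as the independent variable, ranging over a small closed ball $U$ centred at $0$.

The first lemma attaches a $C^2$ potential to each agent, on a set of positive measure.

**Lemma 8** *There are a compact set $E\subseteq U$ with $|E|>0$ and functions $\phi_1,\dots,\phi_n\in C^2(\mathbb R^d)$ such that $\sum_i\nabla\phi_i=(\nabla f)^{-1}$ on $E$. Moreover, each $\phi=\phi_i$ satisfies, for all $p,p'\in E$ and $\theta\in(0,1]$,*
$$
\phi(p)-\phi(p')-\nabla\phi(p')\cdot(p-p')\ge-C|\Delta\nabla\phi|^2,\tag{12}
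$$
$$
\Delta q\cdot\Delta\phi_q\ge-C\big(\theta^{-1}|\Delta\phi_\lambda|+\theta|\Delta\phi_q|^2\big).\tag{13}
$$

*Proof* For $p\in U$, let $y=(x,t)=(\nabla f)^{-1}(p)$ and $X=\Xi(y)$. Choose an optimal allocation $\xi_i=(x_i,\tau_i)$ of $X$, and put
$$
s_i=\pi_i(\xi_i),\qquad y_i=(x_i,s_i),\qquad w_i=s_i-\tau_i.
$$
Then $\sum_i y_i=y$. The choice need not be measurable, so we work with outer measure.

*Step 1: two inequalities.* Let $\tilde\xi=(\tilde x,\tilde\tau)$ and $\tilde s\ge\pi_i(\tilde\xi)$ be close to $\xi_i$ and $s_i$. Put $\tilde y=(\tilde x,\tilde s)$ and $\tilde w=\tilde s-\tilde\tau$. Replacing the share of agent $i$ by $\tilde\xi$ shows that
$$\rho(X+\tilde\xi-\xi_i)\le t+\tilde s-s_i.$$
By (3) and Taylor's formula,
$$
\tilde w-w_i\ge f(y+\tilde y-y_i)-f(y)\ge p\cdot(\tilde y-y_i)-C|\tilde y-y_i|^2.\tag{14}
$$
The closeness required and the constant are uniform over $p\in U$.

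Partition $U$ into countably many sets on each of which all the $(\xi_i,s_i)$ have sufficiently small oscillation. One of them, say $E$, has positive outer measure. For $p,p'\in E$, apply (14) with $(\tilde\xi,\tilde s)=(\xi_i',s_i')$:
$$
\Delta w_i-p\cdot\Delta y_i\ge-C|\Delta y_i|^2.\tag{15}
$$
By quasiconvexity we may also take $\tilde\xi=\xi_i+\theta\Delta\xi_i$ and $\tilde s=s_i+|\Delta s_i|$. This gives
$$
\Delta\tau_i+q\cdot\Delta x_i\le C\big(\theta^{-1}|\Delta s_i|+\theta|\Delta x_i|^2\big).
$$
Exchanging $p$ and $p'$ and adding, we obtain
$$
\Delta q\cdot\Delta x_i\ge-C\big(\theta^{-1}|\Delta s_i|+\theta|\Delta x_i|^2\big).\tag{16}
$$

*Step 2: Lipschitz dependence.* We use Minty's parametrization [20]. Symmetrizing (15) gives $\Delta p\cdot\Delta y_i\ge-L|\Delta y_i|^2$ for a constant $L>0$. Put $z=p+(L+1)y_i$. Then $\Delta z\cdot\Delta y_i\ge|\Delta y_i|^2$, so
$$|\Delta y_i|\le|\Delta z|,\qquad|\Delta p|\le(L+2)|\Delta z|.$$
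Hence $p=\Theta(z)$ for a Lipschitz map $\Theta$, which we extend to $\mathbb R^d$.

By Proposition 14(i), after passing to a subset of $E$ of positive outer measure, all the points $z$ lie in one set on which $\Theta$ has a Lipschitz inverse. Then $|\Delta y_i|\le C|\Delta p|$ on $E$. We do this for each $i$ in turn.

*Step 3: the potentials.* Define $\phi_i(p)\triangleq p\cdot y_i-w_i$ on $E$. Then
$$
\phi_i(p)-\phi_i(p')-y_i'\cdot(p-p')=\Delta w_i-p\cdot\Delta y_i.\tag{17}
$$
This expression and the one with $p,p'$ exchanged are both at least $-C|\Delta p|^2$. Their sum is $\Delta p\cdot\Delta y_i=O(|\Delta p|^2)$, so each is $O(|\Delta p|^2)$.

By Proposition 14(ii), we may shrink $E$ once more and assume that each $\phi_i$ is the restriction of a $C^2$ function with $\nabla\phi_i=y_i$ on $E$. Now (15)–(17) give (12) and (13). All the assertions pass to the closure of $E$ by continuity. ∎

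The second lemma is the core of the lower bound. In Step 4 of Section 4.1, one agent supplied two concave directions, and the points $p$ lay on the hypersurface $\lambda=-b(q)$. We show that no agent can do this on a set of positive measure.

**Lemma 9** *Let $\phi\in C^2(\mathbb R^m\times\mathbb R)$ satisfy (12) and (13) on a compact set $E$, and put $S\triangleq\phi_\lambda$. Then, for almost every $p\in E$:*

*(a) if $\nabla S(p)\ne0$, then $D^2\phi(p)$ is positive semidefinite on $\nabla S(p)^\perp$;*

*(b) $\phi_{qq}(p)$ has at most one negative eigenvalue.*

*Proof* Letting $\theta\to0$ in (13), we see that for $p,p'\in E$,
$$
\Delta S=0\ \Longrightarrow\ \Delta p\cdot\Delta\nabla\phi=\Delta q\cdot\Delta\phi_q\ge0.\tag{18}
$$

(a) Where $\nabla S\ne0$, the level sets of $S$ can be straightened by $C^1$ charts. By Fubini's theorem, almost every such $p\in E$ is a density point of $E$ within its own level set. Every unit vector orthogonal to $\nabla S(p)$ is then a limit of vectors $\Delta p/|\Delta p|$, with $p'\to p$ in $E$ and $\Delta S=0$. Divide (18) by $|\Delta p|^2$ and pass to the limit.

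(b) Suppose that the claim fails. After a rotation, write $q=(u,v)$, where now $u\in\mathbb R^2$ and $v\in\mathbb R^{m-2}$. Intersecting $E$ with a suitable small closed ball $B$, we may assume that $E\subseteq B$, $|E|>0$, and $\phi_{uu}\le-cI$ on the doubled ball, with $c>0$. Below, $E_\lambda$ denotes the slice of $E$ at height $\lambda$, and the constants do not depend on $\lambda$, $\ell$ or $K$.

*Step 1: a volume estimate.* For two points of $E_\lambda$,
$$\Delta q\cdot\Delta\phi_q\le-\tfrac c2|\Delta u|^2+C|\Delta v|^2,\qquad|\Delta\phi_q|\le C|\Delta q|.$$
Together with (13), for a small fixed $\theta$, this gives
$$
|\Delta u|^2\le C\big(|\Delta S|+|\Delta v|^2\big).\tag{19}
$$

Put $\Psi_\lambda(q)\triangleq(S(q,\lambda),v)\in\mathbb R^{m-1}$. For $r=2^{-j}\le1$, a *box of size $r$* is a half-open cell of the grid with mesh $r^2$ in the first coordinate and $r$ in the others. Its volume is $r^m$, and any two boxes are nested or disjoint.

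If $R$ is a box of size $r$, then $E_\lambda\cap\Psi_\lambda^{-1}(R)$ has diameter at most $Cr$, by (19). Its measure is thus at most $C|R|$. Every open set is a disjoint union of boxes, so
$$
|E_\lambda\cap\Psi_\lambda^{-1}(Z)|\le C|Z|\quad\text{for every Borel set }Z.\tag{20}
$$

*Step 2: most points have a partner.* Let $\Sigma\subset\mathbb R^m$ be the image of $E$ under $p\mapsto(S(p),v,\lambda)$. For small $\ell>0$, let $F^\ell$ be the compact set of points $p=(u,v,\lambda)\in E$ that have a *partner*
$$p'=(u',v,\lambda+\ell)\in E\quad\text{with}\quad S(p')=S(p).$$
By (20), Fubini's theorem and the continuity of translations in $L^1$,
$$
|E\setminus F^\ell|\le C\,\big|\Sigma\setminus(\Sigma-(0,0,\ell))\big|\longrightarrow0\quad\text{as }\ell\to0.\tag{21}
$$

*Step 3: a consequence of having a partner.* Fix $\lambda$ and let $F$ be the slice of $F^\ell$ at height $\lambda$. On the corresponding slice of $B$, put
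$$\psi(q)\triangleq\phi(q,\lambda+\ell)-\phi(q,\lambda).$$
The quantities $\ell$, $|\nabla\psi|$ and $\|D^2\psi\|$ are bounded by some $\omega(\ell)$ that does not depend on $\lambda$ and tends to $0$ with $\ell$.

Let $q\in F$, and let $p'$ be a partner of $p=(q,\lambda)$. Since $\Delta v=0$, (18) gives
$$
0\le\Delta q\cdot\big(\phi_q(q',\lambda+\ell)-\phi_q(q,\lambda+\ell)+\nabla\psi(q)\big)\le-c|\Delta q|^2+|\Delta q|\,|\nabla\psi(q)|.
$$
Hence both $|\Delta q|$ and $|\Delta\nabla\phi|=|\Delta\phi_q|$ are at most $C|\nabla\psi(q)|$.

The left sides of (12) for $(p,p')$ and for $(p',p)$ add up to $\Delta q\cdot\Delta\phi_q$. So each is $O(|\nabla\psi(q)|^2)$, that is,
$$
\phi(q,\lambda)=\phi(p')-\phi_q(p')\cdot\Delta q-\ell S(p)+O(|\nabla\psi(q)|^2).
$$
On the other hand, Taylor's formula gives
$$\phi(q,\lambda+\ell)=\phi(p')-\phi_q(p')\cdot\Delta q+O(|\Delta q|^2).$$
Subtracting, we obtain
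$$
|\psi(q)-\ell S(q,\lambda)|\le C|\nabla\psi(q)|^2\quad\text{for all }q\in F.\tag{22}
$$

*Step 4: few points have a partner.* We first show that $F_0\triangleq\{q\in F:\nabla\psi(q)=0\}$ is null. Suppose that $q'\to q$ within $F_0$, with $q'\ne q$ and $v'=v$. Since $\psi$ is $C^2$ and its gradient vanishes at both points, $\Delta\psi=o(|\Delta u|^2)$. But $\Delta\psi=\ell\Delta S$ by (22), and this contradicts (19). So each slice of $F_0$ at fixed $v$ is discrete, and $|F_0|=0$.

Now fix $K\ge1$ and take $\ell$ so small that $2K^2\omega(\ell)\le1$. To each $q\in F\setminus F_0$ assign the box containing $\Psi_\lambda(q)$ whose size $r$ satisfies
$$K|\nabla\psi(q)|\le r<2K|\nabla\psi(q)|.$$
The maximal assigned boxes are disjoint, cover $\Psi_\lambda(F\setminus F_0)$, and lie in a fixed bounded set.

Let $R$ be a maximal box, assigned to $q$, and put $g=\nabla\psi(q)$. Every $q'\in F\cap\Psi_\lambda^{-1}(R)$ satisfies $|\Delta q|\le Cr$ and $|\Delta S|\le r^2$. In particular,
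$$|\nabla\psi(q')|\le|g|+C\omega(\ell)r\le C|g|.$$
By Taylor's formula and (22),
$$
|g\cdot\Delta q|\le|\Delta\psi|+C\omega(\ell)r^2\le\ell r^2+C|g|^2+C\omega(\ell)r^2\le C|g|^2.
$$
Thus $F\cap\Psi_\lambda^{-1}(R)$ has diameter at most $Cr$ and lies in a slab of width $C|g|\le Cr/K$. Its measure is at most $C|R|/K$.

Summing over the maximal boxes and integrating in $\lambda$ gives $|F^\ell|\le C/K$. By (21), it follows that $|E|\le C/K$. Since $K$ is arbitrary, this contradicts $|E|>0$. ∎

*Proof of Theorem 6, lower bound outside the singular case.* Take $E$ and the $\phi_i$ from Lemma 8. Choose a density point $p$ of $E$ at which the conclusions of Lemma 9 hold for every $\phi_i$. Put
$$A_i=D^2\phi_i(p),\qquad H=D^2f\big((\nabla f)^{-1}(p)\big).$$
Then $\sum_iA_i=H^{-1}$. Let $e_d$ be the last coordinate vector, and put $a_i\triangleq A_ie_d=\nabla(\partial_\lambda\phi_i)(p)$. Since $\sum_ia_i=H^{-1}e_d\ne0$, we may assume $a_n\ne0$.

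Each $A_i$ is positive semidefinite on a hyperplane $T_i$. If $a_i\ne0$, take $T_i=a_i^\perp$, by Lemma 9(a). If $a_i=0$, the last row and column of $A_i$ vanish, and Lemma 9(b) provides $T_i$. In both cases $a_i\perp T_i$.

Since $U$ is small, $H$ is negative definite on the span $V$ of the first $k$ coordinate vectors. Then $H^{-1}$ is negative definite on the $k$-dimensional space $W\triangleq HV$, and $W$ is orthogonal to $H^{-1}e_d=\sum_ia_i$.

Suppose that $k\ge n$. Then there is a nonzero $e\in W\cap T_1\cap\dots\cap T_{n-1}$. It is orthogonal to $a_1,\dots,a_{n-1}$ and to $\sum_ia_i$, so it also lies in $T_n=a_n^\perp$. Hence
$$e\cdot H^{-1}e=\sum_ie\cdot A_ie\ge0,$$
a contradiction. Therefore $n\ge k+1$. ∎

### 4.3 The risk-seeking entropic premium

*Example 10* On $d\ge2$ states of positive probability, consider
$$
\rho(X)=-\log\mathbb E[e^{-X}],\qquad\tilde\rho(X)=-\mathbb E[e^{-X}].
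$$
The form $D^2\rho(X)$ is minus the variance under the probability with density proportional to $e^{-X}$, while $D^2\tilde\rho(X)$ is negative definite. Both risk measures satisfy Assumption (A) everywhere, with $k=d-1$. By Theorem 6,
$$
N(\rho,X_0)=\Big\lceil\frac{d+1}2\Big\rceil,\qquad N(\tilde\rho,X_0)=d.
$$
The two risk measures rank positions in the same way, yet the second needs about twice as many agents.

For $\rho$, the optimal representation can be made global.

**Theorem 11** *Let $\Omega$ consist of $d\ge2$ states of positive probability. Then $\rho(X)=-\log\mathbb E[e^{-X}]$ is an inf-convolution of $n$ quasiconvex risk measures, exact on all of $\mathbb R^d$, if and only if $d\le2n-1$. In that case the agents can be taken in $\mathcal C_\varepsilon$, for any $\varepsilon\in(0,1)$. If instead $L^\infty$ is infinite-dimensional, no finite number of agents gives an exact representation.*

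*Proof* Necessity and the last assertion follow from Proposition 5. For sufficiency, note that an additional agent with risk measure $\max$ does not change the inf-convolution. It is therefore enough to take $n=\nu+1$, where $\nu=\lceil(d-1)/2\rceil$.

*Step 1: two or three states.* The tangent maps $L_Z(X)\triangleq\rho(Z)+\nabla\rho(Z)\cdot(X-Z)$ are affine, cash-additive risk measures, and
$$\rho(X)\le L_Z(X)\le\rho(X)+|X-Z|^2.$$
By Proposition 13, there is a surjection $\gamma:\mathbb R\to\mathbf 1^\perp$ with $|\gamma(s)-\gamma(s')|^2\le\varepsilon|s-s'|$. Put
$$
\sigma_s(X)\triangleq\sup_{s'}\{L_{\gamma(s')}(X)-\varepsilon|s-s'|\}.
$$
Then $\sigma_s\ge\rho$, with equality on $\gamma(s)+\mathbb R\mathbf 1$. By monotonicity $\sigma_s$ is finite. Hence it is an $\varepsilon$-path with $\min_s\sigma_s=\rho$.

*Step 2: any number of states.* We use the decomposition of a time-consistent risk measure into one-step acceptance sets, as in Cheridito et al. [5]. For $0\le j\le\nu$, let $\mathcal F_j$ be generated by the singletons $\{1\},\dots,\{2j\}$, and let $B_j=\{2j+1,\dots,d\}$. Then $\mathcal F_0$ is trivial, $\mathcal F_\nu=\mathcal F$, and $B_{j-1}$ splits into two or three atoms of $\mathcal F_j$.

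Let $\sigma^j$ be the path of Step 1 for these atoms, under $P(\cdot\mid B_{j-1})$. Define an $\varepsilon$-path on $\mathbb R^d$ by
$$
\hat\sigma^j_s(X)\triangleq\max\Big\{X_1,\dots,X_{2j-2},\ \sigma^j_s\big(X_{2j-1},X_{2j},\max_{B_j}X\big)\Big\},
$$
omitting the last argument of $\sigma^j_s$ if $B_j$ is empty. The minimum $\mu_j\triangleq\min_s\hat\sigma^j_s$ is attained and cash-additive. Moreover, $\mu_j(X)\le0$ if and only if $X\le Y_j$ for some $\mathcal F_j$-measurable $Y_j$ with
$$
\mathbb E[e^{-Y_j}\mid\mathcal F_{j-1}]\ge1.\tag{23}
$$

For any such $Y_1,\dots,Y_\nu$, successive conditioning gives $\rho(\sum_jY_j)\le0$. By monotonicity and cash-additivity, $\rho\le\Box_j\mu_j$. Conversely, the increments of $-\log\mathbb E[e^{-X}\mid\mathcal F_j]$ satisfy (23) and add up to $X-\rho(X)$. So $\rho=\Box_j\mu_j$, and this inf-convolution is exact. Lemma 2(iii) completes the proof. ∎

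## 5 Appendix

We state here the classical results used above.

**Proposition 12** (Rockafellar [21], Theorem 16.4) *Let $h_1,\dots,h_n$ be continuous convex functions on a compact cube $Q\subset\mathbb R^m$, and let $h_i^*(x)=\max_{q\in Q}\{q\cdot x-h_i(q)\}$. Then $\Box_ih_i^*$ is everywhere exact and equals $(\sum_ih_i)^*$.*

**Proposition 13** (Peano's curve; see Stein and Shakarchi [23], Chapter 7) *There is a $\frac12$-Hölder map of $[0,1]$ onto $[-1,1]^2$. Consequently, there is a globally $\frac12$-Hölder map of $\mathbb R$ onto $\mathbb R^2$.*

For the second assertion, close the curve into a loop $\gamma$ on $[0,1]$ based at the origin. Concatenate the loops $2^j\gamma(4^{-j}\,\cdot)$, $j\ge0$, which share one Hölder constant, and stay at the origin for negative times.

**Proposition 14** *(i) (Federer [11], 3.2.2 and 3.2.3) If $\Theta:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then $\mathbb R^d$ is the union of a set whose image is null and of countably many sets on which $\Theta$ is injective with Lipschitz inverse.*

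*(ii) (Stein [22], Chapter VI, Theorem 4; Federer [11], 3.1.15) Let $E\subset\mathbb R^d$ be bounded, and let $\phi:E\to\mathbb R$ and $y:E\to\mathbb R^d$ satisfy*
$$|\Delta y|\le C|\Delta p|,\qquad|\Delta\phi-y(p)\cdot\Delta p|\le C|\Delta p|^2\qquad(p,p'\in E).$$
*Then for every $\eta>0$ there is $\tilde\phi\in C^2(\mathbb R^d)$ such that $\tilde\phi=\phi$ and $\nabla\tilde\phi=y$ on $E$, outside a set of measure less than $\eta$.*

Part (ii) combines two theorems of Whitney. The data extend to a $C^{1,1}$ function, and such a function agrees with a $C^2$ function outside a set of small measure. The two gradients agree almost everywhere on the set where the functions do.

## References

1. Ararat, Ç., Bilir, B., Mastrogiacomo, E.: Decomposable sums and their implications on naturally quasiconvex risk measures. arXiv:2201.05686 (2022)
2. Barrieu, P., El Karoui, N.: Inf-convolution of risk measures and optimal risk transfer. Financ. Stoch. 9, 269–298 (2005)
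3. Browning, M., Chiappori, P.-A.: Efficient intra-household allocations: a general characterization and empirical tests. Econometrica 66, 1241–1278 (1998)
4. Cerreia-Vioglio, S., Maccheroni, F., Marinacci, M., Montrucchio, L.: Risk measures: rationality and diversification. Math. Financ. 21, 743–774 (2011)
5. Cheridito, P., Delbaen, F., Kupper, M.: Dynamic monetary risk measures for bounded discrete-time processes. Electron. J. Probab. 11, 57–106 (2006)
6. Chiappori, P.-A., Ekeland, I.: The micro economics of group behavior: general characterization. J. Econ. Theory 130, 1–26 (2006)
7. Chiappori, P.-A., Ekeland, I., Browning, M.: Local disaggregation of negative demand and excess demand functions. J. Math. Econ. 43, 764–770 (2007)
8. Debreu, G.: Excess demand functions. J. Math. Econ. 1, 15–21 (1974)
9. Debreu, G., Koopmans, T.C.: Additively decomposed quasiconvex functions. Math. Program. 24, 1–38 (1982)
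10. Drapeau, S., Kupper, M.: Risk preferences and their robust representation. Math. Oper. Res. 38, 28–62 (2013)
11. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
12. Flores-Bazán, F., García, Y., Hadjisavvas, N.: Characterizing quasiconvexity of the pointwise infimum of a family of arbitrary translations of quasiconvex functions, with applications to sums and quasiconvex optimization. Math. Program. 189, 315–337 (2021)
13. Gorman, W.M.: On a class of preference fields. Metroeconomica 13, 53–56 (1961)
14. Han, X., Wang, Q., Wang, R., Xia, J.: Cash-subadditive risk measures without quasi-convexity. Math. Oper. Res. (2025). doi:10.1287/moor.2022.0312
15. Jia, G., Xia, J., Zhao, R.: Monetary risk measures. arXiv:2012.06751 (2020)
16. Jouini, E., Schachermayer, W., Touzi, N.: Optimal risk sharing for law invariant monetary utility functions. Math. Financ. 18, 269–292 (2008)
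17. Luc, D.T., Volle, M.: Level sets, infimal convolution and level addition. J. Optim. Theory Appl. 94, 695–714 (1997)
18. Mastrogiacomo, E., Rosazza Gianin, E.: Pareto optimal allocations and optimal risk sharing for quasiconvex risk measures. Math. Financ. Econ. 9, 149–167 (2015)
19. McShane, E.J.: Extension of range of functions. Bull. Am. Math. Soc. 40, 837–842 (1934)
20. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
21. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
22. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
23. Stein, E.M., Shakarchi, R.: Real Analysis. Princeton University Press, Princeton (2005)
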